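# Ordering defaults along the value chain: a comparison principle for a mean-field game of defaults with Gaussian cost factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the response of defaults to carbon price shocks of arbitrary size in a multi-sector economy whose firms choose when to default. The model is a variant of the mean-field game of Grbac, Pavarana, Schmidt and Tankov. A firm's profit is linear in the margin of its sector, and the carbon price may be driven by any common noise. Idiosyncratic costs are concave functions of a Gaussian factor, or are log-normal with margins above a floor.

Our main result is a one-sided law of supply for optimal stopping. The monotonicity inequality between two margin processes and their survival curves remains true when it is restricted to the dates and states where one curve exceeds the other. The game therefore has a comparison principle, although the firms of a sector compete.

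Suppose that the static economy is strictly competitive and splits into brown and green sectors with a consistent sign pattern. A higher carbon price path then gives at least as many cumulative defaults in every brown sector, at every date and in every state. For log-concave initial distributions, diagonally dominant networks and capacities bounded away from zero, the response is bounded uniformly in time by a Leontief inverse of static elasticities. For time-independent costs and unrestricted margins, concavity is also necessary: without it, a higher carbon price can lower cumulative defaults even in a single sector.

## 1. Introduction

Climate stress tests rely on two working assumptions. The first is that a more severe carbon price path causes more defaults, so that a few extreme scenarios bracket all the others. The second is that propagation through the value chain can be gauged from static input–output data. When default dates are chosen by forward-looking shareholders, neither is evident.

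Grbac, Pavarana, Schmidt and Tankov (2025) introduced a model in which these questions can be posed. Each sector is a mean-field game of optimal stopping, and the sectors are coupled by market clearing. They establish existence of an equilibrium and uniqueness of prices, and they examine the propagation of shocks in two simulations.

The obstacle to a general statement is competition. A carbon price increase around one date removes firms. This raises the output price afterwards, which encourages firms to stay on beforehand, which in turn depresses earlier prices. Each of these changes also alters the cost distribution of the survivors. The best response map reverses order, so the usual lattice arguments do not apply.

In this paper, we show that aggregate defaults are ordered nonetheless. Let $\pi$ be the margin earned by the firms of a sector, and let $M$ be the surviving share of the sector when they default optimally. For two margins, revealed preference gives the law of supply $\mathbb E\int e^{-rt}(\pi-\pi')(M-M')\,dt\ge0$, which underlies the uniqueness argument of Lasry and Lions (2007). We prove the stronger inequality

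$$
\mathbb E\int_0^T e^{-rt}(\pi_t-\pi'_t)\,(M_t-\lambda M'_t)^+\,dt\ \ge\ 0. \tag{1.1}
$$

It holds for $\lambda=1$, and for every $\lambda\ge1$ if the initial distribution function is log-concave. We require the cost to be a concave function of a Gaussian factor, or log-normal with margins above a floor. The information available about future margins is arbitrary.

Inequality (1.1) transfers properties of the static economy to the dynamic game.

- **Direction.** Under strict competition and a static sign pattern, cumulative defaults are monotone in the whole carbon price path (Theorem 4.2). Two deterministic scenarios then bracket every stochastic scenario between them (Corollary 4.3).
- **Size.** With log-concave initial distribution functions, capacities bounded away from zero and static diagonal dominance, the response is bounded by a Leontief inverse (Theorem 4.5). For a class of CES networks the bound depends neither on the input–output matrix nor on the number of sectors (Theorem 4.6).
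- **Sharpness.** For time-independent costs and unrestricted margins, the comparison principle holds if and only if the cost is concave in the factor (Theorem 5.1).

Our firms have either a fixed scale, or a Cobb–Douglas technology with geometric Brownian labor costs. We do not cover the general convex labor costs of Grbac et al. (2025), nor the CIR process of their simulations. Theorem 5.1 shows that the comparison principle cannot hold for all cost diffusions.

### 1.1. Structure of the paper

Section 2 treats the default problem for a given margin and proves (1.1). Section 3 describes static price formation. Section 4 derives the equilibrium results. Section 5 addresses the necessity of concavity, and Section 6 concludes. The finite-dimensional lemma behind (1.1) is proved in Appendix A, and Theorem 5.1 in Appendix B.

### 1.2. Related literature

Mean-field games of optimal stopping with competition were studied by Bertucci (2018) and Bouveret, Dumitrescu and Tankov (2020). Aïd, Dumitrescu and Tankov (2021) apply them to electricity markets.

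Order methods for stopping games appear in Carmona, Delarue and Lacker (2017), Dianetti, Ferrari, Fischer and Nendel (2023), and Cosso, D'Andolfi and Dumitrescu (2026). The closest comparison result is that of Ferrari and Pajola (2025), who order extremal equilibria under general common noise. These methods rely on strategic complementarity: the exit of some agents encourages others to exit. Within a competitive sector the opposite is true.

Without complementarity, Acemoglu and Jensen (2015) and Light and Weintraub (2022) compare stationary equilibria. Alvarez, Lippi and Souganidis (2023) obtain first-order responses around a steady state in a price-setting game. We know of no earlier result that orders entire default paths in a competitive stopping game with idiosyncratic diffusion. Failures in production networks are studied in different models by Baqaee (2018) and Como et al. (2026).

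Our proof draws on two inverse problems. Kruse and Strack (2019) compute the time-dependent transfer that makes a given boundary optimal, and our identity (A.4) is a differentiated, discrete relative of their formula. Ekström and Janson (2016) recover the boundary from the survival curve, and we use their recursion for the distribution function. The least cost of a survival curve is a distribution-constrained stopping problem in the sense of Beiglböck et al. (2018). What we add is the sign structure of the composition of these two inverse maps.

The likelihood ratio argument we use belongs to total positivity (Karlin, 1968). The links between submodularity, inequalities with a positive part and order-preserving resolvents are classical; see Brezis and Stampacchia (1968), Barthélemy (1996) and Topkis (1998).

## 2. Firm-level default timing with a given margin

In this section, we fix one sector and treat its margin as given.

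### 2.1. Costs and default strategies

The common noise is an arbitrary filtered probability space $(\Omega^0,\mathbb G,\mathbb P^0)$ with horizon $T$. A second space $(\Omega^1,\mathbb P^1)$ carries a Brownian motion $B$, an independent variable $Y_0$, and the firm's cost factor

$$
Y_t=Y_0+\int_0^t\sigma(u)\,dB_u .
$$

On the product space, the firm observes $\mathcal F_t=\mathcal G_t\otimes\mathcal F^Y_t$. We write $\mathbb E$ for the full expectation and $\mathbb E^1$ for integration over $\Omega^1$. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb G$-predictable processes, with

$$
\langle \pi,M\rangle=\mathbb E\int_0^Te^{-rt}\pi_tM_t\,dt .
$$

An active firm earns $\pi_t-c(t,Y_t)$ per unit of time. Here $\pi\in\mathcal H$ is the *margin*, and the cost $c$ includes the coupon. There is no liquidation cost.

**Assumption 2.1** (Regularity). The function $\sigma$ is continuous and positive, and $Y_0$ has all exponential moments. The functions $c,\partial_yc,\partial_y^2c$ are continuous and bounded in absolute value by $Ke^{K|y|}$ for some $K$. Moreover, $\partial_yc>0$ and $c(t,+\infty)=+\infty$.

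**Assumption 2.2** (Shape of the cost). One of the following alternatives holds. It determines the set $\mathcal B$ of admissible margins.

- (a) Each $c(t,\cdot)$ is concave, and $\mathcal B=\mathcal H$.
- (b) $c(t,y)=\kappa+\exp(a(t)+\gamma(t)y)$, where $a,\gamma$ are continuous and $\gamma$ is positive and nonincreasing, and $\mathcal B=\{\pi\in\mathcal H:\pi\ge\kappa\}$.

**Definition 2.3** (Strategies and responses). A *strategy* is an adapted, left-continuous, nonincreasing process $\xi$ on $(0,T]$ with values in $[0,1]$. Its *capacity* is $M^\xi_t=\mathbb E^1\xi_t$. The equity value is

$$
V(\pi)=\max_\xi\ \mathbb E\int_0^Te^{-rt}\big(\pi_t-c(t,Y_t)\big)\xi_t\,dt. \tag{2.1}
$$

A *response* to $\pi$ is the capacity of a maximizer.

A default time $\tau$ corresponds to $\xi_t=\mathbf 1_{t\le\tau}$, and general strategies allow randomization. Cumulative defaults are $1-M^\xi$. Capacities are left-continuous, so an inequality between them in $\mathcal H$ holds almost surely at all dates.

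The strategies form a bounded convex subset of $L^2$. This set is closed: if $\xi^n\to\xi$ almost everywhere, the left limit of $\limsup_n\xi^n$ is a strategy and a version of $\xi$. It is therefore weakly compact, and the maximum in (2.1) is attained. For the same reason, the least cost of a capacity curve,

$$
C_0(M)=\min\Big\{\mathbb E\int_0^Te^{-rt}c(t,Y_t)\xi_t\,dt:\ M^\xi=M\Big\},\qquad \min\emptyset=+\infty,
$$

is convex and lower semicontinuous. Its conjugate is $V$. Hence $V^*=C_0$, and the set of responses to $\pi$ is $\partial V(\pi)$.

**Example 2.4** (Fixed scale). Each firm employs one unit of labor at cost $X_t$, pays a coupon $\kappa$, and chooses its intermediate inputs and emissions. At goods prices $\mathbf P$ and carbon price $p$, the margin of sector $i$ is

$$
\pi=\max_{\mathbf q,E}\{P_iF_i(\mathbf q,E,1)-\mathbf P\cdot\mathbf q-pE\}.
$$

This is the function $\widetilde\Pi_i$ of Grbac et al. (2025). A Brownian motion with drift or an Ornstein–Uhlenbeck process has the form $a(t)+e^{-kt}Y_t$ with $k\ge0$. If $X$ is such a process, (a) holds. If $\log X$ is such a process, (b) holds, and a margin is admissible when it covers the coupon.

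**Example 2.5** (Variable scale). Let the technology be Cobb–Douglas with decreasing returns, and let the unit labor cost be a geometric Brownian motion with log-normal or constant initial value. As in Miao (2005), maximized profit is a common nonnegative factor times an idiosyncratic geometric Brownian motion, less the coupon. We can write it as $\pi_tZ_t-\kappa_0$, where $\pi\ge0$, $\kappa_0>0$, and $Z$ is a martingale of mean one.

Under $d\widetilde{\mathbb P}^1=Z_T\,d\mathbb P^1$ we have

$$
\mathbb E[(\pi_tZ_t-\kappa_0)\xi_t]=\widetilde{\mathbb E}[(\pi_t-\kappa_0/Z_t)\xi_t],
$$

and $1/Z$ is a geometric Brownian motion. Thus (b) holds with $\kappa=0$, and the floor is no restriction. The capacity $\mathbb E^1[Z_t\xi_t]$, and hence cumulative defaults, are now weighted by firm size.

### 2.2. A one-sided law of supply

For $\lambda>0$ and $M\in\mathcal H$, define

$$
C(\lambda,M)=\sup_{\pi\in\mathcal B}\{\langle\pi,M\rangle-\lambda V(\pi)\},\qquad C(M)=C(1,M). \tag{2.2}
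$$

When $\mathcal B=\mathcal H$, we have $C(M)=C_0(M)$.

**Theorem 2.6.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\lambda=1$, or let $\lambda\ge1$ be arbitrary if the distribution function of $Y_0$ is log-concave.*

*(i) For all $M,M'\in\mathcal H$,*

$$
C(1,M\wedge M')+C(\lambda,M\vee M')\le C(1,M)+C(\lambda,M'). \tag{2.3}
$$

*In particular, $C$ is submodular.*

*(ii) Any responses $M,M'$ to margins $\pi,\pi'\in\mathcal B$ satisfy (1.1).*

*(iii) If, in addition, $\pi<\pi'$ almost everywhere on $\{M>\lambda M'\}$, then $M\le\lambda M'$.*

The log-concavity condition holds for point masses and for log-concave densities. Part (iii) is a maximum principle in which dates and states play the role of the space variable.

We prove the theorem by reduction to finitely many dates and states. A *tree* $\alpha$ consists of dates $0=t_0<t_1<\dots<t_{n+1}=T$ and finite $\sigma$-fields $\mathcal A_0\subset\dots\subset\mathcal A_n$ with $\mathcal A_j\subset\mathcal G_{t_j}$. A *node* is a pair $\nu=(j,A)$, where $A$ is an atom of $\mathcal A_j$ of positive probability. Let $\mathbf 1_\nu$ be the indicator of $(t_j,t_{j+1}]\times A$, and let $\mathcal H_\alpha$ be the span of these indicators.

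Define $V^\alpha$ by restricting (2.1) to strategies that equal $1$ on $(0,t_1]$, and equal an $\mathcal A_j\otimes\mathcal F^Y_{t_j}$-measurable variable on each later cell $(t_j,t_{j+1}]$. Then $V^\alpha(\pi)$ depends only on the numbers $x_\nu=\langle\pi,\mathbf 1_\nu\rangle$, and

$$
V^\alpha=\text{const}+\sum_{\nu=(0,A)}x_\nu+v(x),
$$

where $v$ is a convex function of the coordinates with $j\ge1$.

We *freeze* the cost on a grid by replacing $c(t,\cdot)$, on each cell, with its value at the left endpoint. The next lemma is proved in Appendix A.

**Lemma 2.7.** *Suppose that Assumptions 2.1 and 2.2 hold, with $\kappa=0$ in case (b), and freeze the cost on a subgrid of $\alpha$. The following holds on the whole space in case (a), and on the open positive orthant in case (b).*

*The function $v$ is $C^2$, its Hessian $H$ is positive definite, and the off-diagonal entries of $H^{-1}$ are nonpositive. If the distribution function of $Y_0$ is log-concave, then also $H^{-1}\nabla v\ge0$.*

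*Proof of Theorem 2.6.* In case (b), subtracting $\kappa$ from the cost and from all margins changes $C$ by a linear function of $M$. We may thus take $\kappa=0$. In Steps 1 and 2, the cost is frozen on a fixed grid and all trees refine that grid.

For $\varepsilon>0$, define $C_\varepsilon$ by adding $-\varepsilon\|\pi\|^2$ inside the supremum in (2.2). Define $C^\alpha_\varepsilon$ in the same way with $V^\alpha$ in place of $V$.

*Step 1: Inequality (2.3) for $C_\varepsilon^\alpha$ on $\mathcal H_\alpha$.* Let $M=\sum_\nu M_\nu\mathbf 1_\nu$. Projecting $\pi$ onto $\mathcal H_\alpha$ preserves $\mathcal B$, $\langle\pi,M\rangle$ and $V^\alpha(\pi)$, and does not increase the norm. Hence

$$
C^\alpha_\varepsilon(\lambda,M)=\sup_x\Big\{\sum_\nu\big(x_\nu M_\nu-\psi_\nu(x_\nu)\big)-\lambda V^\alpha(x)\Big\},\qquad \psi_\nu(z)=\frac{\varepsilon z^2}{\|\mathbf 1_\nu\|^2},
$$

with the constraint $x\ge0$ in case (b). In that case, add $-\delta\log z$ to each $\psi_\nu$. By coercivity, the modified supremum converges to the original one as $\delta\downarrow0$, so it suffices to treat the modified problem.

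The maximizer $x(\lambda,M)$ is now unique and interior. It is $C^1$ by the implicit function theorem, and it is the gradient of the supremum with respect to $M$. We claim that each $x_\nu$ is nonincreasing in $M_{\nu'}$ for $\nu'\ne\nu$, and also in $\lambda$ in the log-concave case.

At nodes with $j=0$, the first-order condition is $M_\nu=\lambda+\psi'_\nu(x_\nu)$, and the claim is clear. The other coordinates solve $M=\lambda\nabla v(x)+\psi'(x)$. With $\Psi=\operatorname{diag}(\psi''_\nu(x_\nu))$, this gives

$$
D_Mx=(\lambda H+\Psi)^{-1},\qquad \partial_\lambda x=-(\lambda H+\Psi)^{-1}\nabla v .
$$

A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman and Plemmons, 1994, Ch. 6). By Lemma 2.7, the matrix $L=(\Psi^{-1}+(\lambda H)^{-1})^{-1}$ is therefore nonnegative. The claim follows from the identities

$$
(\lambda H+\Psi)^{-1}=\Psi^{-1}-\Psi^{-1}L\Psi^{-1}=\Psi^{-1}L(\lambda H)^{-1}.
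$$

Now let $h=(M-M')^+$. We have $M'\ge M\wedge M'$, with equality on the support of $h$. The claim yields

$$
x(\lambda,M'+\theta h)\cdot h\le x(1,M\wedge M'+\theta h)\cdot h,\qquad \theta\in[0,1].
$$

Integration over $\theta$ gives (2.3).

*Step 2: Passage to continuous time and general information.* Trees are directed by refinement, and $V^\alpha$ increases under refinement. Moreover, $\sup_\alpha V^\alpha=V$. Indeed, a strategy $\xi$ is approximated in $L^2$ by the process equal to $1$ on the first cell of a fine grid and to $\xi_{t_j}$ on the others. Each $\xi_{t_j}$ is approximated by a $[0,1]$-valued variable $\eta_j$ that is $\mathcal A_j\otimes\mathcal F^Y_{t_j}$-measurable, for suitable increasing finite $\sigma$-fields. The values $\min_{l\le j}\eta_l$ then define a strategy on a tree that is close to $\xi$.

It follows that $C^\alpha_\varepsilon\downarrow C_\varepsilon$ pointwise. To see this, fix $\ell<\inf_\alpha C^\alpha_\varepsilon(\lambda,M)$. The sets

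$$
\{\pi\in\mathcal B:\ \langle\pi,M\rangle-\lambda V^\alpha(\pi)-\varepsilon\|\pi\|^2\ge\ell\}
$$

are nonempty, closed, convex and bounded, and they decrease under refinement. By weak compactness they have a common point, so $C_\varepsilon(\lambda,M)\ge\ell$.

Thus $C_\varepsilon$ satisfies (2.3) on $\bigcup_\alpha\mathcal H_\alpha$, which is dense in $\mathcal H$. The function $C_\varepsilon(\lambda,\cdot)$ is convex and locally bounded, hence continuous. The lattice operations are also continuous, so (2.3) for $C_\varepsilon$ extends to $\mathcal H$.

*Step 3: Removal of the approximations.* Replacing $c$ by a frozen cost $\tilde c$ changes $V$ by at most $\mathbb E\int_0^Te^{-rt}|c-\tilde c|(t,Y_t)\,dt$, uniformly in $\pi$. This tends to zero with the mesh. Hence $C_\varepsilon$ satisfies (2.3) for the original cost. Since $C_\varepsilon\uparrow C$ as $\varepsilon\downarrow0$, part (i) follows.

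*Step 4: Responses.* Let $h=(M-\lambda M')^+$. Since $M\in\partial V(\pi)$ and $M'\in\partial V(\pi')$, the suprema defining $C(1,M)$ and $C(\lambda,\lambda M')$ are attained at $\pi$ and $\pi'$. Therefore

$$
C(1,M-h)\ge C(1,M)-\langle\pi,h\rangle,\qquad C(\lambda,\lambda M'+h)\ge C(\lambda,\lambda M')+\langle\pi',h\rangle .
$$

Adding these and applying (2.3) to $M$ and $\lambda M'$ gives $\langle\pi-\pi',h\rangle\ge0$. This proves (ii), and (iii) is an immediate consequence. ∎

## 3. Price formation in the static setting

In this section, we fix a date $t$, a carbon price $p$, and the capacities $\mathbf M=(M_1,\dots,M_N)$ of $N$ sectors.

The margin $\Pi_i(t,\mathbf P,p)$ of sector $i$ is convex in $(\mathbf P,p)$, and its gradient in $\mathbf P$ is the net output of one unit of capacity. Given net demand functions $D_j$, markets clear when

$$
\sum_{i=1}^NM_i\,\partial_{P_j}\Pi_i(t,\mathbf P,p)=D_j(t,P_j)\qquad\text{for every good }j.
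$$

As in Grbac et al. (2025), these are the first-order conditions for

$$
S(t,\mathbf M,p)=\min_{\mathbf P}\Big\{\sum_iM_i\Pi_i(t,\mathbf P,p)-\sum_j\int_1^{P_j}D_j(t,z)\,dz\Big\}. \tag{3.1}
$$

Let $\Phi_i(t,\mathbf M,p)$ be the margin of sector $i$ at the clearing prices. The function $S$ is concave in $\mathbf M$ and convex in $p$. When it is differentiable, $\Phi=\nabla_{\mathbf M}S$ and total emissions equal $-\partial_pS$.

From now on, we take as given a measurable *margin map*

$$
\Phi:[0,T]\times\mathcal M\times(0,\infty)\to\mathbb R^N,\qquad \mathcal M=[0,1]^N\ \text{ or }\ (0,1]^N .
$$

It need not be a gradient, so economies without a minimax formulation are allowed. We shall use two static conditions.

**Assumption 3.1** (Strict competition). For $\mathbf M\ne\mathbf M'$,

$$
\big(\Phi(t,\mathbf M,p)-\Phi(t,\mathbf M',p)\big)\cdot(\mathbf M-\mathbf M')<0 .
$$

**Assumption 3.2** (Sign pattern). There are signs $\chi_i\in\{1,-1\}$ such that $\chi_i\Phi_i$ is nonincreasing in $p$ and nondecreasing in $\chi_jM_j$ for every $j\ne i$.

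We call sector $i$ *brown* if $\chi_i=1$ and *green* otherwise. Sectors of the same color are complements, and sectors of different colors are substitutes. We write $\mathbf M'\preceq\mathbf M$ if $\chi_iM'_i\le\chi_iM_i$ for all $i$.

**Example 3.3** (Assembly chains). One unit of capacity in sector $i$ produces one unit of good $i$, uses $a_{ij}\ge0$ units of good $j$, and emits $\eta_i\ge0$. The network has no cycles. Each good is used by at most one sector, while a sector may use many goods. Each $D_j(t,\cdot)$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Then

$$
P_j=D_j(t,\cdot)^{-1}\Big(M_j-\sum_ia_{ij}M_i\Big),\qquad \Phi_i=P_i-\sum_ja_{ij}P_j-\eta_ip .
$$

Assumption 3.2 holds with all sectors brown. The expression in Assumption 3.1 equals $\sum_j(P_j-P'_j)(D_j(t,P_j)-D_j(t,P'_j))$. It is negative because net outputs determine capacities.

One may add an emission-free sector that sells only to consumers and competes with one sector of the chain for an imported input. Both assumptions still hold, and the new sector is green.

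**Example 3.4** (CES networks). Consider fixed-scale firms with

$$
F_i(\mathbf q,E,L)=A_i\Big(\sum_j\alpha_{ij}q_j^{-\rho}+\alpha_{iE}E^{-\rho}+\alpha_{iL}L^{-\rho}\Big)^{-1/\rho},
$$

where $\rho,A_i,\alpha_{iE},\alpha_{iL}>0$. The elasticity of substitution $s=1/(1+\rho)$ is common to all sectors. Set $\Omega_{ij}=A_i^{s-1}\alpha_{ij}^s$, and define $\omega_{iE},\omega_{iL}$ in the same way. Assume that $\Omega$ has spectral radius less than one, and let $\Lambda=(I-\Omega)^{-1}$.

Demand is $a_j(t)P^{-\epsilon_j}$ for $j$ in a set $\mathcal J$ of final goods, and zero for the other goods. Here $\epsilon_j>0$, and $a_j$ is continuous and positive. We assume that every sector $i$ has $\Lambda_{ji}>0$ for some $j\in\mathcal J$.

The price of good $i$ is its unit cost when labor is valued at the margin $\pi_i$:

$$
P_i^{1-s}=\sum_j\Omega_{ij}P_j^{1-s}+\omega_{iL}\pi_i^{1-s}+\omega_{iE}p^{1-s}.
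$$

A unit of good $i$ requires $\Omega_{ij}(P_i/P_j)^s$ units of good $j$ and $\omega_{iL}(P_i/\pi_i)^s$ units of labor. Solving the price equations and the clearing conditions gives

$$
P_j^{1-s}=\sum_k\Lambda_{jk}\big(\omega_{kL}\pi_k^{1-s}+\omega_{kE}p^{1-s}\big),\qquad M_i\pi_i^s=\omega_{iL}\sum_{j\in\mathcal J}\Lambda_{ji}\,a_j(t)P_j^{s-\epsilon_j}. \tag{3.2}
$$

The second system says that $\pi$ minimizes $\mathbf M\cdot\pi-\sum_j\int_1^{P_j(\pi,p)}D_j(t,z)\,dz$. This function is coercive, has a positive definite Hessian, and has slope $-\infty$ at $\pi_i=0$. Hence $\Phi$ is well defined, positive and smooth in $(\mathbf M,p)$ on $\mathcal M=(0,1]^N$. It is the gradient of the minimum value, and it satisfies Assumption 3.1.

Suppose that there is a single final good $j$ and that $\epsilon_j\ge s$. Substituting the second system into the first shows that $P_j$ decreases in each capacity and increases in $p$. The second system then gives Assumption 3.2, with all sectors brown. No further condition on the input–output matrix is needed.

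## 4. Propagation of carbon price shocks in the mean-field game

In this section, we combine the two blocks. Throughout, each sector $i$ satisfies Assumptions 2.1 and 2.2 with its own data, and all sectors share the common noise. A carbon price is a positive $\mathbb G$-predictable process $P_E$.

**Definition 4.1** (Equilibrium). An $\mathcal M$-valued process $\mathbf M$ is an *equilibrium* for $P_E$ if, for every $i$, the margin $\pi_i(t)=\Phi_i(t,\mathbf M(t),P_E(t))$ belongs to $\mathcal B_i$ and $M_i$ is a response to $\pi_i$.

### 4.1. The direction of propagation

**Theorem 4.2** (Comparison principle). *Suppose that Assumption 3.2 holds, and let $P_E\le P'_E$.*

*(i) Under Assumption 3.1, any equilibria $\mathbf M$ for $P_E$ and $\mathbf M'$ for $P'_E$ satisfy, almost surely,*

$$
\mathbf M'(t)\preceq\mathbf M(t)\qquad\text{for all }t\in(0,T].
$$

*(ii) Instead of Assumption 3.1, suppose that $\mathcal M=[0,1]^N$, and that $\Phi$ is bounded and uniformly Lipschitz in $\mathbf M$ over the range of the two carbon prices. Suppose also that $\Phi_i>\kappa_i$ in sectors of type (b). Then each of the two games has a least and a greatest equilibrium for $\preceq$. Both weakly decrease for $\preceq$ when $P_E$ is replaced by $P'_E$.*

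In (ii), the effect of a sector's capacity on its own margin may have either sign.

*Proof.* *Step 1: Part (i).* Set $h_i=\chi_i\big(\chi_i(M'_i-M_i)\big)^+$. For either sign of $\chi_i$, Theorem 2.6(ii) with $\lambda=1$ gives

$$
\langle\pi'_i-\pi_i,h_i\rangle\ge0. \tag{4.1}
$$

Fix a date and a state. Each coordinate of $\mathbf M+h$ comes from $\mathbf M$ or from $\mathbf M'$. We have $\mathbf M'\preceq\mathbf M+h$, with equality in every coordinate where $h_i\ne0$. Assumption 3.2 therefore gives $\pi'_ih_i\le\Phi_i(t,\mathbf M+h,P_E)h_i$. Summing over $i$,

$$
\sum_i(\pi'_i-\pi_i)h_i\le\big(\Phi(t,\mathbf M+h,P_E)-\Phi(t,\mathbf M,P_E)\big)\cdot h .
$$

By Assumption 3.1, the right side is negative unless $h=0$. Together with (4.1), this forces $h=0$ almost everywhere.

*Step 2: An order-preserving map.* For part (ii), let $\beta$ exceed the Lipschitz constant. For $f\in\mathcal H$, set

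$$
R_i(f)=\operatorname*{arg\,min}_{M\in\mathcal H}\Big\{C_i(M)+\frac\beta2\|M\|^2-\langle f,M\rangle\Big\}. \tag{4.2}
$$

This resolvent is Lipschitz, and $M=R_i(f)$ if and only if $f-\beta M\in\partial C_i(M)$.

Let $f\le f'$, $M=R_i(f)$ and $M'=R_i(f')$. As in Step 4 of the proof of Theorem 2.6, submodularity gives

$$
\langle f-f'-\beta(M-M'),(M-M')^+\rangle\ge0 .
$$

Hence $M\le M'$. It follows that the continuous map

$$
\mathcal T_i(\mathbf M)=R_i\big(\Phi_i(\cdot,\mathbf M,P_E)+\beta M_i\big)
$$

preserves $\preceq$ and is nonincreasing in $P_E$ for this order.

It also preserves the set of $[0,1]^N$-valued processes. In case (a), this holds because $C_i$ is infinite outside the set of capacities. In case (b), the bound $V_i(\kappa_i+f)\le\langle f,1\rangle$ for $f\ge0$ shows that $C_i(M)=\infty$ unless $M\le1$. Moreover, zero is a response to the constant margin $\kappa_i$, so $\mathcal T_i(\mathbf M)\ge R_i(\kappa_i)=0$.

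*Step 3: Fixed points are equilibria.* A process is a fixed point exactly when $\pi_i\in\partial C_i(M_i)$ for all $i$. This means that $\pi_i$ maximizes $\langle\cdot,M_i\rangle-V_i$ over $\mathcal B_i$. In case (a), it is equivalent to $M_i\in\partial V_i(\pi_i)$.

The same is true in case (b). Bounded perturbations supported on a set $\{\pi_i>\kappa_i+1/n\}$ are feasible directions, they are dense in $\mathcal H$, and $V_i$ is Lipschitz. Thus the fixed points are precisely the equilibria.

Finally, iterate $\mathcal T$ from the greatest element of $[0,1]^N$ for $\preceq$. The iterates decrease and converge in $\mathcal H^N$ to the greatest fixed point. By induction, the iterates for $P'_E$ lie below those for $P_E$. The least fixed point is treated in the same way. ∎

**Corollary 4.3** (Deterministic scenarios bracket stochastic ones). *Suppose that Assumptions 3.1 and 3.2 hold. Let $p^-\le P_E\le p^+$, where $p^\pm$ are deterministic paths, and let $\mathbf M^\pm$ be equilibria for $p^\pm$ in the game without common noise. Then, for any filtration $\mathbb G$, every equilibrium $\mathbf M$ for $P_E$ satisfies*

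$$
\mathbf M^+\preceq\mathbf M\preceq\mathbf M^- .
$$

*Proof.* Against a deterministic margin, averaging a strategy over $\Omega^0$ does not change its payoff. Hence $\mathbf M^\pm$ remain equilibria in the presence of common noise, and Theorem 4.2(i) applies. ∎

**Remark 4.4** (Announcements and emissions). In the setting of Corollary 4.3, consider a reform $p^+$ that firms initially regard as only one of several possibilities, the others being milder. However the uncertainty is resolved, cumulative brown defaults never exceed those caused by announcing $p^+$ with certainty at time zero. An early announcement may smooth exits, as the simulations of Grbac et al. (2025) suggest. In this comparison, it does not reduce their cumulative amount at any date.

Suppose also that $\Phi$ comes from a $C^1$ function $S$ in (3.1). By Assumption 3.2, $S$ has decreasing differences in $(\chi_iM_i,p)$. Total emissions $-\partial_pS$ are then nondecreasing for $\preceq$, and they are nonincreasing in $p$ by convexity. So in Theorem 4.2(i), the higher carbon price path gives weakly lower emissions at every date, including dates before the two paths separate.

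### 4.2. The size of propagation

We now drop the sign pattern. For equilibria $\mathbf M$ and $\mathbf M'$ associated with $P_E$ and $P'_E$, write

$$
\delta=\big\|\log(P_E/P'_E)\big\|_\infty,\qquad d_i=\big\|\log(M_i/M'_i)\big\|_\infty .
$$

The norms are essential suprema over dates and states, and we assume $\delta<\infty$.

**Theorem 4.5** (Leontief bound). *Suppose that all initial distribution functions are log-concave, and that the two equilibria are bounded away from zero. Suppose that $\Phi$ is $C^1$ in $(\mathbf M,p)$ on a product of intervals containing their values and those of the carbon prices, and that on this set*

$$
\partial_{M_i}\Phi_i<0,\qquad \frac{M_j|\partial_{M_j}\Phi_i|}{M_i|\partial_{M_i}\Phi_i|}\le\Gamma_{ij}\quad(j\ne i),\qquad \frac{p\,|\partial_p\Phi_i|}{M_i|\partial_{M_i}\Phi_i|}\le g_i .
$$

*Set $\Gamma_{ii}=0$. If $\Gamma$ has spectral radius less than one, then*

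$$
d\le\delta\,(I-\Gamma)^{-1}g .
$$

*Proof.* Let $\ell_i=(\Gamma d)_i+g_i\delta$. Consider a date and state at which $\log(M_i/M'_i)>\ell_i$. Join $(\mathbf M',P'_E)$ to $(\mathbf M,P_E)$ by a segment in logarithmic coordinates. Along it, the derivative of $\Phi_i$ is at most a positive factor times $\ell_i-\log(M_i/M'_i)$, which is negative. Thus $\pi_i<\pi'_i$.

Theorem 2.6(iii) with $\lambda=e^{\ell_i}$ gives $M_i\le e^{\ell_i}M'_i$. Exchanging the two equilibria, we obtain $d\le\Gamma d+\delta g$. Since $d$ is finite, iterating this inequality proves the bound. ∎

The bound involves only static elasticities. For CES networks, the same maximum principle gives an explicit constant.

**Theorem 4.6** (CES networks). *Consider Example 3.4 with costs of type (a). Suppose that each initial distribution function is log-concave and everywhere positive, as for a Gaussian law. Then each carbon price that is bounded and bounded away from zero has a unique equilibrium.*

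*Let $\theta=\max_{j\in\mathcal J}|\epsilon_j-s|$, and suppose that one of the following conditions holds:*

1. *$\theta<s/2$;*
2. *there is a single final good $j$, and $\epsilon_j\ge s$.*

*Then, for any two such carbon prices, almost surely,*

$$
e^{-\theta\delta}\le\frac{M'_i(t)}{M_i(t)}\le e^{\theta\delta}\qquad\text{for all }i\text{ and }t .
$$

*Proof.* *Step 1: Existence, uniqueness and a lower bound.* Let $\tau_i=\inf\{t:c_i(t,Y^i_t)\ge0\}$. By concavity, $\sup_tc_i(t,y)\to-\infty$ as $y\to-\infty$. Since $Y^i_0$ is unbounded below, $\mathbb P^1(\tau_i\ge T)>0$.

Margins are positive, so replacing $\xi^i$ by $\xi^i\vee\mathbf 1_{t\le\tau_i}$ strictly raises the payoff unless the two coincide. All equilibrium capacities are therefore bounded below by a positive constant.

Let $S$ be the minimum value from Example 3.4. Maximize the continuous concave functional

$$
\mathbb E\int_0^Te^{-rt}\Big\{S(t,\mathbf M^\xi(t),P_E(t))-\sum_ic_i(t,Y^i_t)\xi^i_t\Big\}dt
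$$

over the weakly compact convex set of profiles with $\xi^i\ge\mathbf 1_{t\le\tau_i}$. The first-order condition says that each $\xi^i$ is optimal for the bounded margin $\pi_i$ within this set, hence among all strategies. This gives an equilibrium. Uniqueness follows from Assumption 3.1 and the monotonicity of each $\partial V_i$.

*Step 2: Condition 1.* For a positive quantity $z$, write $\hat z=\log(z/z')$, and let $x=\max_i|\hat\pi_i|$. By (3.2), each price is nondecreasing and homogeneous of degree one in $(\pi,p)$. Hence $|\hat P_j|\le x\vee\delta$, and

$$
|\hat M_i+s\hat\pi_i|\le\theta\,(x\vee\delta). \tag{4.3}
$$

As $\theta<s$ and $\hat M_i$ is bounded, $x$ is bounded. Put $\ell=\theta(\|x\|_\infty\vee\delta)$. On $\{\hat M_i>\ell\}$, inequality (4.3) gives $\pi_i<\pi'_i$. By Theorem 2.6(iii) and symmetry, $d_i\le\ell$.

Using (4.3) again, $s\|x\|_\infty\le2\theta(\|x\|_\infty\vee\delta)$. Since $2\theta<s$, we get $\|x\|_\infty\le\delta$, and so $\ell=\theta\delta$.

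*Step 3: Condition 2.* Now (3.2) gives $\hat M_i+s\hat\pi_i=-\theta\hat P_j$ for every $i$. Let $\bar d=\operatorname{ess\,sup}\max_i\hat M_i$, and suppose that $\bar d>\theta\delta$. Choose $\ell<\bar d$ so close to $\bar d$ that

$$
\ell>\theta\max\{(\bar d-\ell)/s,\ \delta\}.
$$

Suppose that $\hat M_i>\ell$ and $\hat\pi_i\ge0$ at some point. Then $-\theta\hat P_j>\ell$, so $s\hat\pi_k>\ell-\bar d$ for all $k$. By homogeneity, $-\hat P_j\le\max\{(\bar d-\ell)/s,\delta\}$, which contradicts the choice of $\ell$.

Thus $\pi_i<\pi'_i$ almost everywhere on $\{\hat M_i>\ell\}$. Theorem 2.6(iii) gives $\hat M_i\le\ell$ for every $i$, contrary to $\ell<\bar d$. Hence $\bar d\le\theta\delta$, and symmetry completes the proof. ∎

In these economies, multiplying the carbon price by at most two changes the capacity of any sector by a factor of at most $2^\theta$. This holds whatever the length of the value chain, the level of debt, or the timing of news.

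## 5. Necessity of concavity

In this section, we show that the comparison principle is not a consequence of the minimax structure alone.

Consider a single sector without common noise. Each active firm produces one unit and emits one unit. Inverse demand is linear, so that

$$
\Phi(M,p)=\bar P-\beta M-p,\qquad \bar P>\beta>0. \tag{5.1}
$$

Assumptions 3.1 and 3.2 hold. We impose only Assumption 2.1 on the cost and take $\mathcal B=\mathcal H$. For a bounded carbon price, the unique equilibrium is $R(\bar P-P_E)$, with $R$ defined by (4.2).

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and that $c(t,y)=c(y)$. The following statements are equivalent.*

1. *The cost $c$ is concave.*
2. *The least cost $C_0$ is submodular.*
3. *In every economy (5.1), bounded carbon prices $P_E\le P'_E$ give equilibrium capacities $M'\le M$.*

The proof is in Appendix B. For every non-concave cost, some increase in the carbon price thus gives strictly fewer cumulative defaults, and strictly higher emissions, on a set of dates of positive measure. The choice $c(y)=e^y$ shows that the floor in Assumption 2.2(b) cannot be removed.

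## 6. Conclusions

For the cost processes of Assumption 2.2, optimal default obeys a one-sided law of supply under arbitrary common noise. A competitive stopping game with such costs can be studied by comparison arguments, as one would study an elliptic equation. Under the static conditions of Section 4, this gives the sign of the response of defaults to carbon price shocks and a uniform bound on its size.

Some restriction on the costs is necessary, but the full range of validity remains open. We do not know whether (1.1) holds for CIR costs when margins cover the coupon. Nor do we know which convex labor costs admit an analogue of it. Entry of new firms would also need a new argument, because entrants can break the likelihood ratio ordering used in Appendix A.

## Appendix A. Proof of Lemma 2.7

For $j=1,\dots,n$, let $\pi_j$ be the $\mathcal A_j$-measurable variable equal to $x_\nu/\mathbb P^0(A)$ on the node $\nu=(j,A)$. Set

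$$
c_j(y)=\int_{t_j}^{t_{j+1}}e^{-rt}\,\mathbb E^1c(t,y+Y_t-Y_{t_j})\,dt .
$$

In case (a), $c_j$ is a concave increasing bijection of $\mathbb R$, and we put $\gamma_j=0$. In case (b), $c_j$ is a positive multiple of $e^{\gamma_jy}$, where $\gamma_1\ge\dots\ge\gamma_n>0$, and $\pi_j>0$. In both cases,

$$
c'_j+\gamma_j(\pi_j-c_j)\quad\text{is nonnegative and nonincreasing in }y. \tag{A.1}
$$

Let $\mathbb E_j$ be conditional expectation given $\mathcal A_j$. Let $G_j$ be convolution with the centered Gaussian law of $Y_{t_j}-Y_{t_{j-1}}$, whose variance we denote by $\varsigma_j$. Primes denote derivatives in $y$, and dots denote derivatives along a direction $\dot x$. We abbreviate $\mathbf 1_{\{y<b\}}$ to $\mathbf 1_{<b}$, and similarly for $\mathbf 1_{>b}$.

*Step 1: Thresholds and distributions.* By backward induction, the value of continuing at date $t_j$ is

$$
u_j=\pi_j-c_j+\mathbb E_jG_{j+1}u_{j+1}^+,\qquad u_{n+1}=0 .
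$$

Inductively, $u_j$ is $C^1$ in $(y,x)$, and $u_j$ and its first derivatives grow at most exponentially in $y$. Also $u'_j\le-c'_j<0$, $u_j(-\infty)>0$ and $u_j(+\infty)=-\infty$.

So $u_j$ has a unique zero $b_j$, which is $\mathcal A_j$-measurable and $C^1$ in $x$. It is optimal to default at the first date $t_j$ with $Y_{t_j}\ge b_j$. Set $w_j=-u'_j(b_j)>0$.

Given the common noise, let $m_j$ be the density of the factor among the firms that reach the decision at $t_j$. Let $U_j(y)=\int_{-\infty}^ym_j$, and let $M_j$ be the mass of firms that continue. The function $m_1$ is the density of $Y_{t_1}$, and

$$
m_{j+1}=G_{j+1}(\mathbf 1_{<b_j}m_j),\qquad M_j=U_j(b_j),\qquad U_{j+1}=G_{j+1}(U_j\wedge M_j).
$$

Each $m_j$ is positive, bounded and continuous, and $U_j$ and $M_j$ are $C^1$ in $x$. The vector $M=(M_\nu)$ of the values of the $M_j$ at the nodes is a subgradient of $v$ that depends continuously on $x$. Hence $\nabla v=M$, the function $v$ is $C^2$, and $\dot M=H\dot x$.

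*Step 2: From capacities to thresholds.* For $i<j$, define

$$
k_{i,i+1}=G_{i+1}\mathbf 1_{>b_i},\qquad k_{i,j+1}=G_{j+1}(\mathbf 1_{<b_j}k_{ij}),\qquad Q_{ij}=k_{ij}(b_j)>0 .
$$

The functions $k_{ij}$ are bounded by one and have Gaussian decay at $-\infty$. We have $\dot U_1=0$ and

$$
\dot U_{j+1}=G_{j+1}\big(\mathbf 1_{<b_j}\dot U_j+\mathbf 1_{>b_j}\dot M_j\big).
$$

Therefore $\dot U_j=\sum_{i<j}k_{ij}\dot M_i$. Differentiating $M_j=U_j(b_j)$ gives

$$
m_j(b_j)\,\dot b_j=\dot M_j-\sum_{i<j}Q_{ij}\dot M_i . \tag{A.2}
$$

*Step 3: From thresholds to margins.* Let $g_j$ be $\mathcal A_j$-measurable $C^1$ functions that grow at most exponentially, together with their derivatives. Define

$$
z_j=g_j+\mathbb E_jG_{j+1}(\mathbf 1_{<b_{j+1}}z_{j+1}),\qquad z_n=g_n .
$$

We claim that

$$
z_i(b_i)-\mathbb E_i\sum_{j>i}Q_{ij}z_j(b_j)=g_i(b_i)-\mathbb E_i\sum_{j>i}\int_{-\infty}^{b_j}k_{ij}\,g'_j\,dy . \tag{A.3}
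$$

To prove this, introduce the signed measures

$$
\mu_j=-(\mathbf 1_{<b_j}z_j)'=z_j(b_j)\delta_{b_j}-\mathbf 1_{<b_j}z'_j\,dy,\qquad \mu_{n+1}=0 .
$$

The function $z_j-g_j$ vanishes at $+\infty$ and has derivative $-\mathbb E_jG_{j+1}\mu_{j+1}$. By symmetry of the Gaussian kernel,

$$
z_i(b_i)-g_i(b_i)=\mathbb E_i\int_{b_i}^\infty G_{i+1}\mu_{i+1}\,dy=\mathbb E_i\int k_{i,i+1}\,d\mu_{i+1}.
$$

For $j>i$, the function $\mathbf 1_{<b_j}k_{ij}$ is $\mathcal A_j$-measurable, so the same symmetry gives

$$
\int k_{ij}\,d\mu_j=Q_{ij}z_j(b_j)-\int_{-\infty}^{b_j}k_{ij}\,g'_j\,dy+\mathbb E_j\int k_{i,j+1}\,d\mu_{j+1}.
$$

All integrals converge by Gaussian decay. Taking $\mathbb E_i$ and summing over $j$ proves (A.3).

We apply (A.3) twice. First take $g_j=\dot\pi_j$, which is constant in $y$. Then $z_j=\dot u_j$, and $u_j(b_j)=0$ gives $\dot u_j(b_j)=w_j\dot b_j$. Hence

$$
\dot\pi_i=w_i\dot b_i-\mathbb E_i\sum_{j>i}Q_{ij}w_j\dot b_j . \tag{A.4}
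$$

By (A.2) and (A.4), $\dot M=0$ implies $\dot x=0$. Thus $H$ is invertible, and it is positive definite because $v$ is convex.

Next take $z_j=-u'_j+\gamma_ju_j$, so that $z_j(b_j)=w_j$. This corresponds to

$$
g_j=c'_j+\gamma_j(\pi_j-c_j)+(\gamma_j-\gamma_{j+1})\,\mathbb E_jG_{j+1}u^+_{j+1},
$$

with no last term for $j=n$. By (A.1), each $g_j$ is nonnegative and nonincreasing. The right side of (A.3) is then nonnegative, and so $w_i\ge\mathbb E_i\sum_{j>i}Q_{ij}w_j$. Combined with (A.4), this proves the following implication on any atom of $\mathcal A_i$:

$$
\dot b_i\ge0\ \text{ and }\ \dot b_j\le\dot b_i\text{ for all }j>i\quad\Longrightarrow\quad\dot\pi_i\ge0 . \tag{A.5}
$$

*Step 4: Displacements of the threshold fade with time.* Fix a realization of the common noise. Let $k_j\ge0$ be a bounded function such that $k_j/m_j$ is nondecreasing, and set $k_{l+1}=G_{l+1}(\mathbf 1_{<b_l}k_l)$ for $l\ge j$. We claim that

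$$
l\longmapsto k_l(b_l)/m_l(b_l)\quad\text{is nonincreasing for }l\ge j. \tag{A.6}
$$

Indeed, $k_{l+1}(y)/m_{l+1}(y)$ is the mean of $k_l/m_l$ under the probability measure with density proportional to

$$
\mathbf 1_{\{z<b_l\}}\,m_l(z)\exp\!\Big(\frac{yz-z^2/2}{\varsigma_{l+1}}\Big).
$$

These measures increase with $y$ in the likelihood ratio order, and they are supported below $b_l$. So if $k_l/m_l$ is nondecreasing, then $k_{l+1}/m_{l+1}$ is nondecreasing and bounded above by $k_l(b_l)/m_l(b_l)$. Induction gives (A.6).

The hypothesis holds for $k_{i,i+1}$. Writing $\varsigma=\varsigma_{i+1}$, we have

$$
\frac{k_{i,i+1}(y)}{m_{i+1}(y)}=\frac{\int_{b_i}^\infty e^{(y(z-b_i)-z^2/2)/\varsigma}\,dz}{\int_{-\infty}^{b_i}m_i(z)\,e^{(y(z-b_i)-z^2/2)/\varsigma}\,dz}.
$$

The numerator increases in $y$ and the denominator decreases.

*Step 5: The signs.* Choose $\dot x$ so that $\dot M$ equals $-1$ at one node $(i,A)$ and zero at all the others.

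Outside $A$, (A.2) gives $\dot b_j=0$ for all $j$. By (A.4), $\dot\pi_j=0$ there for $j\ge i$.

On $A$, (A.2) gives $\dot b_j=Q_{ij}/m_j(b_j)$ for $j>i$. This sequence is positive and, by Step 4, nonincreasing. By (A.5), $\dot\pi_j\ge0$ for $j>i$.

Since $\dot x=H^{-1}\dot M$, we have shown that $(H^{-1})_{\nu'\nu}\le0$ whenever $\nu'\ne\nu$ and the date of $\nu'$ is not earlier than that of $\nu$. Symmetry of $H^{-1}$ gives the remaining off-diagonal entries.

Finally, choose $\dot x$ so that $\dot M=M$, and let $k_j=U_j-\dot U_j$. The recursions in Steps 1 and 2 give

$$
k_1=U_1,\qquad k_{j+1}=G_{j+1}(\mathbf 1_{<b_j}k_j),\qquad \dot b_j=k_j(b_j)/m_j(b_j).
$$

Convolution preserves log-concavity (Prékopa, 1973). If the distribution function of $Y_0$ is log-concave, so is $U_1$, and $k_1/m_1=1/(\log U_1)'$ is nondecreasing. By (A.6) and (A.5), $\dot\pi_j\ge0$ for every $j$. This is the inequality $H^{-1}\nabla v\ge0$. ∎

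## Appendix B. Proof of Theorem 5.1

Here $C=C_0$. Statement 1 implies statement 2 by Theorem 2.6. Statement 2 implies statement 3 because submodularity makes $R$ order-preserving, as shown in Step 2 of the proof of Theorem 4.2.

*Statement 3 implies statement 2.* Any two ordered bounded functions can be written as $\bar P-P'_E\le\bar P-P_E$, with $\bar P>\beta$ and positive carbon prices. So for each $\beta$, the map $R$ preserves order on bounded functions, and by continuity on $\mathcal H$.

The Moreau envelope

$$
C^\beta(M)=\min_{\tilde M}\Big\{C(\tilde M)+\frac\beta2\|\tilde M-M\|^2\Big\}
$$

has gradient $\beta(M-R(\beta M))$. Let $h=(M-M')^+$. Since $M'-M\wedge M'$ is nonnegative and orthogonal to $h$,

$$
\big\langle\nabla C^\beta(M'+\theta h)-\nabla C^\beta(M\wedge M'+\theta h),\,h\big\rangle\le0 .
$$

Integration over $\theta\in[0,1]$ shows that $C^\beta$ is submodular. As $\beta\to\infty$, $C^\beta$ increases to $C$, so $C$ is submodular.

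*Statement 2 implies statement 1.* Suppose that $c$ is not concave. Choose $b_2<b_3$ with $c'(b_2)<c'(b_3)$, and set

$$
\bar w(y)=\int_{t_2}^Te^{-rt}\,\mathbb E^1c'(y+Y_t-Y_{t_2})\,dt .
$$

Fix $t_2$ so close to $T$ that $\bar w(b_2)<\bar w(b_3)$. Fix any $t_1\in(0,t_2)$ and $b_1\in\mathbb R$, and let $t_3\in(t_2,T)$.

Consider the problem of Appendix A with these three dates. Choose $\pi_3,\pi_2,\pi_1$ successively so that $u_j(b_j)=0$. Near these margins the thresholds exist and are $C^1$, because $u'_j<0$. The proofs of (A.2), (A.4) and (A.6) make no other use of Assumption 2.2, so these statements remain valid. In particular, $\pi\mapsto M$ is a local diffeomorphism of $\mathbb R^3$.

Identify $M\in\mathbb R^3$ with the step curve equal to $1$ on $(0,t_1]$ and to $M_j$ on $(t_j,t_{j+1}]$. A nonincreasing process with constant mean is almost surely constant. Hence every strategy with this capacity is constant on each cell. By right-continuity of the augmented filtration of $Y$, it agrees almost surely with a strategy of the three-date problem.

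Consequently $C(M(\pi))=\pi\cdot M(\pi)-v(\pi)+\text{const}$, and the gradient of $C$ on these curves is $\pi$. Submodularity would imply $\partial\pi_2/\partial M_1\le0$.

Apply (A.2) and (A.4) with $\dot M=(1,0,0)$. Writing $\varrho_j=Q_{1j}/m_j(b_j)$, we find

$$
\frac{\partial\pi_2}{\partial M_1}=-w_2\varrho_2+Q_{23}\,w_3\,\varrho_3 .
$$

Now let $t_3\downarrow t_2$, keeping the thresholds fixed. The number $\varrho_2>0$ does not change. Since $b_2<b_3$,

$$
Q_{23}\to1,\qquad w_3=c'_3(b_3)\to\bar w(b_3),\qquad w_2=c'_2(b_2)+G_3(\mathbf 1_{<b_3}c'_3)(b_2)\to\bar w(b_2).
$$

Finally, $\varrho_3$ is the mean of $k_{12}/m_2$ under the law with density proportional to

$$
\mathbf 1_{\{z<b_2\}}\,m_2(z)\,e^{-(b_3-z)^2/(2\varsigma_3)} .
$$

This law concentrates at $b_2$ as $\varsigma_3\to0$. The function $k_{12}/m_2$ is continuous, positive and nondecreasing, hence bounded on $(-\infty,b_2]$. So $\varrho_3\to\varrho_2$, and

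$$
\frac{\partial\pi_2}{\partial M_1}\longrightarrow\varrho_2\big(\bar w(b_3)-\bar w(b_2)\big)>0 .
$$

Therefore $C$ is not submodular. ∎
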